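# On a short proof of the convergence of the MLE of the learning rate in Exp3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aubert, Lehéricy and Reynaud-Bouret (2023) proved that a truncated Maximum Likelihood Estimator (MLE) predicts the choices of an Exp3 learner at a polynomial rate when the learning rate decreases polynomially with the sample size. We give a short, self-contained proof of this theorem, made of one induction, one change of measure and Markov's inequality. It needs no chaining and no martingale inequality, and it gives a smaller bound under fewer assumptions. We also give short proofs of stronger forms of their two other results, on constant learning rates and on the estimation error.

## 1 Introduction

### 1.1 Context

A volunteer sits in front of a few buttons, each carrying a fixed penalty, and gradually learns which ones to avoid. The experimenter keeps only the list of buttons pressed. Does this list tell how fast the volunteer learns? It is a single trajectory, neither independent nor stationary, so the usual theory of the MLE does not apply.

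Aubert, Lehéricy and Reynaud-Bouret (2023), hereafter [ALR], studied this question for a subject following the Exp3 algorithm. Their main result, Theorem 4.2, bounds the prediction error of a truncated MLE when the learning rate is of order $n^{-\alpha}$. Their Proposition 5.2 deduces a bound on the estimation error for two arms, one of which has zero loss. Their Theorem 3.2 shows that constant learning rates are hard to distinguish.

### 1.2 Why another proof?

The proof of Theorem 4.2 in [ALR] starts with a Lipschitz estimate, obtained from five bounds on the update maps and their partial derivatives. It then controls a Laplace transform through an exponential supermartingale, and applies the chaining inequality of Baraud (2010).

The oracle inequality of Aubert et al. (2024), applied to bandit models by Aubert et al. (2025), reaches the parametric rate up to logarithmic factors. That rate for the prediction error is therefore not new. However, this inequality takes the Lipschitz estimate as an assumption, and it rests on a bound for suprema of stochastically normalized processes.

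Both halves of the argument can be shortened. If one differentiates the exponents of Exp3 rather than its probabilities, the regularity estimate becomes a telescoping product. After a change of measure, the supremum over the parameter is handled by the fundamental theorem of calculus.

### 1.3 Contributions

In Section 3, we reprove the result on constant learning rates, with $\log\log n$ in place of $\log n$.

In Section 4, we reprove the main theorem. This proof is independent of Section 3 and uses no outside result.

In Section 5, we deduce a bound on the estimation error for any number of arms and any losses that are not all equal.

## 2 Model and notation

### 2.1 Notation

There are $K\ge2$ arms with fixed losses $1\ge\pi_1\ge\dots\ge\pi_K\ge0$, where $\pi_1>0$. The arm drawn at time $t$ is $I_t$. We write $I_1^t=(I_1,\dots,I_t)$ and $\mathcal F_t=\sigma(I_1^t)$.

### 2.2 Learning model

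For a learning rate $\eta\ge0$ and any sequence of arms, set $\tilde L^\eta_{k,1}=0$ and

$$
p^\eta_{k,t}=\frac{\exp(-\eta\tilde L^\eta_{k,t})}{\sum_{j=1}^K\exp(-\eta\tilde L^\eta_{j,t})},\qquad
\tilde L^\eta_{k,t+1}=\tilde L^\eta_{k,t}+\frac{\pi_k}{p^\eta_{k,t}}\mathbf 1_{I_t=k}. \tag{1}
$$

The vector $p_t^\eta$ is positive, is smooth in $\eta$, and depends on the arms only through $I_1^{t-1}$. Under $\mathbb P^\eta$, the arm $I_t$ has distribution $p^\eta_t$ given $\mathcal F_{t-1}$. The corresponding expectation is $\mathbb E_\eta$.

## 3 Constant learning rate

### 3.1 The two-armed set-up

In this section, $K=2$ and $\pi_2=0$. By (1), after $i$ pulls of arm 1 its probability is $q_i^\eta=1/(1+e^{s_i^\eta})$, where

$$
s_0^\eta=0,\qquad s_{i+1}^\eta=s_i^\eta+\eta\pi_1\big(1+e^{s_i^\eta}\big). \tag{2}
$$

The log-odds $s_i^\eta$ are continuous and non-decreasing in $\eta$. For $\eta>0$, they increase to infinity with $i$.

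### 3.2 A bound on the Kullback-Leibler divergence

**Theorem 3.1.** *Let $0<R\pi_1<1$ and $\beta>0$. There is an integer $n_0=n_0(R,\pi_1,\beta)$ with the following property. For each $n\ge n_0$, there exists $\eta\in[R/3,R]$ such that every $\delta$ with $0\le\eta-\delta\le(\log\log n)^{-(1+\beta)}$ satisfies*

$$
\delta\ge R/4\qquad\text{and}\qquad KL\big(\mathbb P^\eta_{I_1^n}\,\|\,\mathbb P^\delta_{I_1^n}\big)\le1 .
$$

*Proof.* Given in Appendix A.1. ∎

Theorem 3.2 of [ALR] asks for $\delta,\eta\in[0,R]$ with $\eta-\delta=(\log n)^{-(1+\beta)}$, with $\delta\ge c/\log^*(n)$, and with divergence at most $\Delta$. Their iterated logarithm $\log^*(n)$ tends to infinity, so their statement follows with $c=\Delta=1$.

Two ideas in the proof are theirs: choosing the parameter by continuity, and splitting the divergence at the last pull of arm 1 that is likely to be observed. The computations are shorter here because they use (2) and the chain rule.

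## 4 Decreasing learning rate

### 4.1 The truncated log-likelihood

We return to $K$ arms. Fix $\alpha\in(0,1)$, $\Theta=[r,R]$ with $0<r<R$, and $0<\varepsilon<1/K$. To $\delta_0\in\Theta$ corresponds the learning rate $\delta_n=\delta_0/(n^\alpha\pi_1)$. The true parameter is $\eta_0\in\Theta$, with rate $\eta_n$. Following [ALR], define

$$
\Upsilon_n=\Big\lfloor\Big(\frac1K-\varepsilon\Big)\frac{n^\alpha}{R}\Big\rfloor,\qquad
\ell_{n,\varepsilon}(\delta_0)=\sum_{t=1}^{\Upsilon_n}\log p^{\delta_n}_{I_t,t}.
$$

Let $\widehat\eta_0$ be any maximizer of $\ell_{n,\varepsilon}$ on $\Theta$, and let $\widehat\eta_n$ be the associated rate. The prediction error, defined as soon as $\Upsilon_n\ge1$, is

$$
\mathcal E_n=\frac1{\Upsilon_n}\sum_{t=1}^{\Upsilon_n}\big\|p_t^{\eta_n}-p_t^{\widehat\eta_n}\big\|_2^2 .
$$

### 4.2 Upper bound on the prediction error

**Theorem 4.1.** *If $\Upsilon_n\ge1$, then $\mathbb E_{\eta_n}\big[e^{\Upsilon_n\mathcal E_n/8}\big]\le\Upsilon_n/\varepsilon$. Consequently, for all $x\ge0$, with $\mathbb P^{\eta_n}$-probability at least $1-e^{-x}$,*

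$$
\mathcal E_n<8\,\frac{x+\log(\Upsilon_n/\varepsilon)}{\Upsilon_n}\le\frac{8}{\sqrt\varepsilon}\left(\sqrt{\frac{x+1}{\Upsilon_n}}+\frac{x+1}{\Upsilon_n}\right). \tag{3}
$$

*Proof.* Given in Appendix A.2 and outlined below. ∎

Theorem 4.2 of [ALR] is the outer inequality in (3), with the larger constant $99/\varepsilon$ in place of $8/\sqrt\varepsilon$. It also assumes $n\ge(R/\varepsilon^2)^{1/\alpha}$, which is not needed here.

### 4.3 Sketch of proof

1. Since the MLE maximizes the likelihood, an exponential moment of $\mathcal E_n$ is at most $\sum_\omega\max_\theta Q_\theta(\omega)$. Here the $Q_\theta$ are auxiliary distributions on trajectories $\omega$.
2. This sum is controlled by the derivative of $\log Q_\theta$ in $\theta$.
3. That derivative is controlled by the derivatives of the exponents in (1).

We state the steps in reverse order, with the following rescaled notation. Put

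$$
T=\Upsilon_n,\qquad h=Rn^{-\alpha},\qquad h_k=h\pi_k/\pi_1\in[0,h],
$$

so that $Th\le1/K-\varepsilon$. For $\theta\in[0,1]$ and $\delta=\theta h/\pi_1$, write $p_{k,t}(\theta)=p^\delta_{k,t}$ and $S_{k,t}(\theta)=\delta\tilde L^\delta_{k,t}$. Then (1) reads

$$
p_{k,t}=\frac{e^{-S_{k,t}}}{\sum_je^{-S_{j,t}}},\qquad S_{k,t+1}=S_{k,t}+\frac{\theta h_k}{p_{k,t}}\mathbf 1_{I_t=k},\qquad S_{k,1}=0. \tag{4}
$$

The true and estimated parameters become $\theta_*=\eta_0/R$ and $\widehat\theta=\widehat\eta_0/R$. A prime denotes a derivative in $\theta$, the trajectory being fixed.

#### 4.3.1 Step 3: Regularity of the exponents

Let $D_t=\max_{j,k}|S'_{j,t}-S'_{k,t}|$.

**Lemma 4.2.** *For every trajectory, every $\theta\in[0,1]$, every arm $k$ and every $t\le T$, we have $p_{k,t}\ge\varepsilon$ and $D_t\le1/\varepsilon$.*

*Proof.* Given in Appendix A.2.1. ∎

The bound $p_{k,t}\ge\varepsilon$ is Proposition 4.1 of [ALR], and we repeat their argument for it. The bound on $D_t$ replaces their Lipschitz lemma.

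#### 4.3.2 Step 2: The auxiliary distributions

For a trajectory $\omega=I_1^T\in\{1,\dots,K\}^T$, define

$$
\rho_t(\theta)=\sum_{k=1}^K\sqrt{p_{k,t}(\theta)p_{k,t}(\theta_*)},\qquad
w_{k,t}(\theta)=\frac{\sqrt{p_{k,t}(\theta)p_{k,t}(\theta_*)}}{\rho_t(\theta)},\qquad
Q_\theta(\omega)=\prod_{t=1}^Tw_{I_t,t}(\theta).
$$

For fixed $\theta$, the probability vector $w_t(\theta)$ depends only on $I_1^{t-1}$. Hence $\sum_\omega Q_\theta(\omega)=1$.

**Proposition 4.3.** $\displaystyle\sum_\omega\max_{\theta\in[0,1]}Q_\theta(\omega)\le T/\varepsilon$.

*Proof.* Given in Appendix A.2.2. ∎

#### 4.3.3 Comments on Step 1 and on the method

Taking the square root of the likelihood ratio is a classical way to obtain Hellinger bounds (Barron and Cover, 1991; Zhang, 2006). Agarwal et al. (2020) use it for sequentially collected data.

The sum in Proposition 4.3 is a Shtarkov sum (Shtarkov, 1987). The idea of bounding a risk by the Shtarkov sum of a tilted model is due to Grünwald and Mehta (2019), who treat i.i.d. data. Step 1 applies their tilt to each conditional distribution.

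This tilt suits Exp3 because a normalized geometric mean of two softmax vectors is again a softmax vector. Thus Lemma 4.2 applies directly to $Q_\theta$, and no discretization of $\Theta$ is needed.

## 5 Estimation error

**Proposition 5.1.** *Assume that $\pi_1>\pi_K$ and $\Upsilon_n\ge1$. For all $x\ge0$, with $\mathbb P^{\eta_n}$-probability at least $1-2e^{-x}$,*

$$
|\widehat\eta_0-\eta_0|\le\frac{30R\,\pi_1}{(\pi_1-\pi_K)\,\varepsilon^2\,(1/K-\varepsilon)}\sqrt{\frac{x+\log(\Upsilon_n/\varepsilon)}{\Upsilon_n}} .
$$

*Proof.* Given in Appendix A.3. ∎

The estimation error is thus of order at most $n^{-\alpha/2}\sqrt{\log n}$. Proposition 5.2 of [ALR], also deduced from the prediction error, gives $n^{-\alpha/4}$ when $K=2$ and $\pi_2=0$. It follows from Proposition 5.1 and the second inequality in (3). The factor $R$ is also present in the constant produced by their proof, although their statement does not list it.

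## 6 Conclusion

The convergence of the truncated MLE uses one property of Exp3: up to time $\Upsilon_n$, the derivatives of its exponents stay within $1/\varepsilon$ of each other. The same proof applies to any one-parameter softmax learning model with such a bound. We have not determined whether the logarithms in (3) and in Proposition 5.1 can be removed.

## References

Agarwal, A., Kakade, S., Krishnamurthy, A., and Sun, W. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.

[ALR] Aubert, J., Lehéricy, L., and Reynaud-Bouret, P. On the convergence of the MLE as an estimator of the learning rate in the Exp3 algorithm. *ICML*, PMLR 202:1244–1275, 2023. arXiv:2305.06660.

Aubert, J., Lehéricy, L., and Reynaud-Bouret, P. General oracle inequalities for a penalized log-likelihood criterion based on non-stationary data. arXiv:2405.10582, 2024.

Aubert, J., Köhler, L., Lehéricy, L., Mezzadri, G., and Reynaud-Bouret, P. Model selection for behavioral learning data and applications to contextual bandits. *AISTATS*, 2025. arXiv:2502.13186.

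Baraud, Y. A Bernstein-type inequality for suprema of random processes with applications to model selection in non-Gaussian regression. *Bernoulli*, 16(4), 2010.

Barron, A. R. and Cover, T. M. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4), 1991.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Grünwald, P. D. and Mehta, N. A. A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. *ALT*, 2019. arXiv:1710.07732.

Shtarkov, Y. M. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

Zhang, T. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5), 2006.

## A Missing proofs

### A.1 For a constant learning rate: proof of Theorem 3.1

Put $a=R\pi_1/3<1/3$ and $y=2\log\log n$. Take $n$ large enough that $y\ge2$ and $(y/2)^{-(1+\beta)}\le R/12$. All implied constants depend only on $R$, $\pi_1$ and $\beta$.

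**Choice of $\eta$.** By (2), $s_2^{R/3}=a(3+e^{2a})\le6a=s_1^R$. The right-hand side of (2) increases with $\eta$ and with $s_i^\eta$, so by induction $s_{i+1}^{R/3}\le s_i^R$ for all $i\ge1$.

Let $J$ be the last index with $s_J^{R/3}\le y$. Then $J\ge2$, since $6a<2$, and

$$
s_J^{R/3}\le y<s_{J+1}^{R/3}\le s_J^R .
$$

By continuity, some $\eta\in[R/3,R]$ satisfies $s_J^\eta=y$. Fix this $\eta$ and let $\delta$ be as in the statement. Then $\delta\ge R/3-R/12=R/4$.

**The two sequences are close up to index $J$.** Put

$$
d_i=s_i^\eta-s_i^\delta\ge0,\qquad u_i=s_{i+1}^\eta-s_i^\eta,\qquad \kappa=1-\delta/\eta=O(y^{-1-\beta}).
$$

By (2), $s^\delta_{i+1}-s^\delta_i\ge(1-\kappa)e^{-d_i}u_i\ge(1-\kappa-d_i)u_i$, which rearranges to $\kappa+d_{i+1}\le(1+u_i)(\kappa+d_i)$. Iterate from $d_0=0$, and use $1+u\le e^u$ on all factors but the last two. For $i\le J$, this gives

$$
d_i\le\kappa\prod_{j=0}^{J-1}(1+u_j)\le\kappa\,e^{s^\eta_{J-2}}\,(1+s^\eta_{J-1})(1+y).
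$$

Equation (2) also gives $ae^{s_i^\eta}\le s_{i+1}^\eta$ and $2ai\le s_i^\eta$. Hence $s^\eta_{J-1}$, $e^{s^\eta_{J-2}}$ and $J$ are all $O(\log y)$, and

$$
\sum_{i\le J}d_i=O\big(y^{-\beta}\log^3y\big)\longrightarrow0. \tag{5}
$$

**The divergence.** Let $k_i$ be the divergence of Bernoulli$(q_i^\eta)$ from Bernoulli$(q_i^\delta)$. Since $q_i^\eta\le q_i^\delta$,

$$
k_i\le\log\frac{1-q_i^\eta}{1-q_i^\delta}=\log\big(1+q_i^\eta(e^{d_i}-1)\big)\le q_i^\eta(e^{d_i}-1)\le e^{-s_i^\delta}.
$$

Let $V_i$ be the number of rounds $t\le n$ preceded by exactly $i$ pulls of arm 1, so that $\sum_iV_i=n$. The quantity $q_i^\eta\,\mathbb E_\eta[V_i]$ is the probability that pull number $i+1$ occurs by time $n$, so it is at most 1. By the chain rule,

$$
KL\big(\mathbb P^\eta_{I_1^n}\,\|\,\mathbb P^\delta_{I_1^n}\big)=\sum_{i\ge0}\mathbb E_\eta[V_i]\,k_i\le\sum_{i\le J}(e^{d_i}-1)+n\,e^{-s^\delta_{J+1}} .
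$$

The first term tends to 0 by (5). The second does too, because $s^\delta_{J+1}\ge\delta\pi_1e^{y-d_J}\ge\frac{R\pi_1}{4e}(\log n)^2$ once $d_J\le1$. Both limits are uniform in $\delta$. ∎

### A.2 For a decreasing learning rate

If $\mu_k=e^{-v_k}/\sum_je^{-v_j}$, where the $v_j$ are differentiable in $\theta$, then

$$
|(\log\mu_k)'|=\Big|\sum_j\mu_j(v_j'-v_k')\Big|\le\max_{j}|v_j'-v_k'|. \tag{6}
$$

#### A.2.1 Proof of Lemma 4.2: regularity of the exponents

Let $m_t=1/K-(t-1)h$, which is at least $\varepsilon$ for $t\le T$. We show by induction on $t\le T$ that

$$
\min_kp_{k,t}\ge m_t\qquad\text{and}\qquad1+D_t\le1/m_t .
$$

Both hold at $t=1$, where $p_{k,1}=1/K$ and $D_1=0$. Assume they hold at some $t<T$. The denominator of $p_{k,t}$ in (4) does not increase with $t$, so

$$
p_{k,t+1}\ge p_{k,t}\,e^{-h/p_{k,t}}\ge p_{k,t}-h\ge m_{t+1}.
$$

Only the exponent of the arm $i=I_t$ changes. By (4) and (6),

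$$
|S'_{i,t+1}-S'_{i,t}|=\frac{h_i}{p_{i,t}}\,\big|1-\theta(\log p_{i,t})'\big|\le\frac h{m_{t+1}}(1+D_t).
$$

Therefore

$$
1+D_{t+1}\le\Big(1+\frac h{m_{t+1}}\Big)(1+D_t)=\frac{m_t}{m_{t+1}}(1+D_t)\le\frac1{m_{t+1}}.\qquad∎
$$

#### A.2.2 Proof of Proposition 4.3

The vector $w_t(\theta)$ has the form required in (6), with $v_k=\frac12\big(S_{k,t}(\theta)+S_{k,t}(\theta_*)\big)$. By Lemma 4.2, $|(\log w_{k,t})'|\le D_t/2\le1/(2\varepsilon)$. Summing over $t$ gives $|Q_\theta'(\omega)|\le\frac T{2\varepsilon}Q_\theta(\omega)$, and so

$$
\max_{\theta\in[0,1]}Q_\theta(\omega)\le Q_0(\omega)+\frac T{2\varepsilon}\int_0^1Q_\theta(\omega)\,d\theta .
$$

Each $Q_\theta$ has total mass 1. The sum over $\omega$ of the right-hand side is thus $1+T/(2\varepsilon)\le T/\varepsilon$. ∎

#### A.2.3 Proof of Theorem 4.1

Since $\sqrt u+\sqrt v\le2$ for $u,v\in[0,1]$,

$$
-\log\rho_t(\theta)\ge1-\rho_t(\theta)=\frac12\sum_k\Big(\sqrt{p_{k,t}(\theta)}-\sqrt{p_{k,t}(\theta_*)}\Big)^2\ge\frac18\|p_t(\theta)-p_t(\theta_*)\|_2^2 .
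$$

Let $P_\theta(\omega)=\prod_{t\le T}p_{I_t,t}(\theta)$ be the likelihood. For each trajectory $\omega$, the estimator $\widehat\theta=\widehat\theta(\omega)$ satisfies $P_{\widehat\theta}(\omega)\ge P_{\theta_*}(\omega)$. Hence

$$
P_{\theta_*}(\omega)\le\sqrt{P_{\theta_*}(\omega)P_{\widehat\theta}(\omega)}=Q_{\widehat\theta}(\omega)\prod_{t=1}^T\rho_t(\widehat\theta)\le e^{-T\mathcal E_n(\omega)/8}\max_{\theta\in[0,1]}Q_\theta(\omega).
$$

Multiply by $e^{T\mathcal E_n(\omega)/8}$ and sum over $\omega$. Proposition 4.3 gives $\mathbb E_{\eta_n}[e^{T\mathcal E_n/8}]\le T/\varepsilon$. By Markov's inequality,

$$
\mathbb P^{\eta_n}\big(T\mathcal E_n/8\ge x+\log(T/\varepsilon)\big)\le e^{-x}.
$$

This is the first inequality in (3). The second follows from $\log(T/\varepsilon)\le\sqrt{T/\varepsilon}$. ∎

### A.3 For the estimation error: proof of Proposition 5.1

If $T=1$, the bound exceeds $R$, so assume $T\ge2$. Write $\eta=\eta_n$, $\delta=\widehat\eta_n$ and

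$$
z=\sqrt{\frac{x+\log(T/\varepsilon)}T},\qquad\gamma_t=\|p_t^\eta-p_t^\delta\|_2,\qquad G_t^\eta=\tilde L^\eta_{1,t}-\tilde L^\eta_{K,t},
$$

with $G_t^\delta$ defined likewise. Let $\bar\gamma$ and $\bar G$ be the averages of $\gamma_t$ and $G_t^\eta$ over $t\le T$. By the Cauchy–Schwarz inequality, $\bar\gamma\le\sqrt{\mathcal E_n}$.

**A pathwise bound.** By (1), $\eta G_t^\eta=\log(p^\eta_{K,t}/p^\eta_{1,t})$, and likewise for $\delta$. All probabilities are at least $\varepsilon$ by Lemma 4.2, and $\delta\pi_1\le h$. Therefore

$$
|\eta-\delta|\,|G_t^\eta|\le|\eta G_t^\eta-\delta G_t^\delta|+\delta\,|G_t^\delta-G_t^\eta|\le\frac{2\gamma_t}\varepsilon+\frac h{\varepsilon^2}\sum_{s<t}\gamma_s .
$$

Averaging over $t$, and using $Th\le1/2$ and $\varepsilon\le1/2$, we get

$$
|\eta-\delta|\,|\bar G|\le\frac{3}{2\varepsilon^2}\sqrt{\mathcal E_n}. \tag{7}
$$

**A lower bound on $\bar G$.** We use the Hoeffding–Azuma inequality (Cesa-Bianchi and Lugosi, 2006, Lemma A.7) in the following form. If $X_s$ is $\mathcal F_s$-measurable and $|X_s|\le b$, then with probability at least $1-e^{-x}$,

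$$
\sum_{s\le T}\mathbb E[X_s\mid\mathcal F_{s-1}]\le\sum_{s\le T}X_s+b\sqrt{2Tx}.
$$

Take $X_s=(1-s/T)(G^\eta_{s+1}-G^\eta_s)$. Then $\sum_{s\le T}X_s=\bar G$ and $|X_s|\le\pi_1/\varepsilon$. By (1), $\mathbb E_\eta[X_s\mid\mathcal F_{s-1}]=(1-s/T)(\pi_1-\pi_K)$. So with probability at least $1-e^{-x}$,

$$
(\pi_1-\pi_K)\frac{T-1}2\le\bar G+\frac{\pi_1}\varepsilon\sqrt{2Tx}. \tag{8}
$$

**Conclusion.** With probability at least $1-2e^{-x}$, both (3) and (8) hold. Multiply (8) by $|\eta-\delta|$, which is at most $h/\pi_1\le1/(2T\pi_1)$, and use (7):

$$
|\eta-\delta|\,(\pi_1-\pi_K)\frac{T-1}2\le\frac{3\sqrt8}{2\varepsilon^2}\,z+\frac1\varepsilon\sqrt{\frac x{2T}}\le\frac{5z}{\varepsilon^2}.
$$

The result follows from $|\widehat\eta_0-\eta_0|=R\pi_1|\eta-\delta|/h$ and

$$
\frac1{T-1}\le\frac3{T+1}\le\frac{3h}{1/K-\varepsilon}.\qquad∎
$$
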